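\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Pp}{\mathcal P_p}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Par}{Param}
\DeclareMathOperator{\Soft}{Softmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\gate}{gate}

\title{Optimal Approximation of Regular Conditional Distributions\\[4pt]
\large The Three Regimes of the Probabilistic Transformer}
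\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many parameters a ReLU probabilistic transformer needs to approximate a H\"older regular conditional distribution uniformly to accuracy $\eps$. Consider $\beta$-H\"older maps from $[0,1]^d$ to the $p$-Wasserstein space over $[0,1]^D$, where $1\le p<\infty$, and put $s=d/\beta$. The optimal number of parameters has order $\eps^{-(s+D)}/\log(1/\eps)$ if $s\le D$, order $\eps^{-2D}$ if $D<s\le 3D$, and order $\eps^{-(s+D)/2}$ if $s>3D$. The same formula holds for fractal input spaces, with $d$ their intrinsic dimension, and for measures on $\R^D$ with a bounded moment of order greater than $p$. The upper bounds follow from a quantitative approximation theorem for arbitrary continuous targets, which improves the rates in the main theorem of Kratsios (2023). In the first two regimes the lower bound comes from the softmax output stage alone, and it holds for every activation function.
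\end{abstract}

\noindent\textbf{Keywords:} Regular Conditional Distributions $\cdot$ Wasserstein Space $\cdot$ Optimal Approximation Rates $\cdot$ Softmax Bottleneck $\cdot$ Discrepancy.

\noindent\textbf{MSC (2020):} 68T07 $\cdot$ 41A25 $\cdot$ 41A46 $\cdot$ 49Q22.

\section{Introduction}

A regular conditional distribution sends each value of a covariate to the law of a response. Kratsios \cite{K} introduced the \emph{probabilistic transformer} (PT) to approximate such maps. A PT uses a feedforward network with softmax output to mix finitely many finitely supported measures. Theorem~1 of \cite{K} shows that PTs uniformly approximate continuous maps into the $1$-Wasserstein space, and it bounds their size explicitly. These bounds come with no converse, and they leave three questions open.
\begin{enumerate}[(i)]
\item \textbf{Problem 1 -- Optimal Rates:} \emph{What is the least number of parameters with which a PT can approximate every H\"older target to accuracy $\eps$?}
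\item \textbf{Problem 2 -- The Role of Geometry:} \emph{Does this number depend on ambient or on intrinsic dimensions? Does it grow for measures with unbounded support, or when $\W_1$ is replaced by a stronger distance $\W_p$?}
\item \textbf{Problem 3 -- The Cost of the Output Stage:} \emph{Does the softmax mixture impose a cost that no choice of hidden layers can remove?}
\end{enumerate}
We answer all three, for the architecture and the parameter count of \cite{K}.

\begin{informal}[Three Regimes]
Consider $\beta$-H\"older maps from a space of dimension $d_\X$ to the Wasserstein space over a set of dimension $q$, and put $s=d_\X/\beta$. The least number of parameters with which ReLU PTs reach uniform accuracy $\eps$ on this class has the exact order
\begin{equation}\label{eq:rate}
\mathsf R(\eps)=
\begin{cases}
\eps^{-(s+q)}/\log(1/\eps), & 0<s\le q,\\
\eps^{-2q}, & q<s\le 3q,\\
\eps^{-(s+q)/2}, & s>3q.
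\end{cases}
\end{equation}
\end{informal}

Throughout the middle regime, the order does not depend on the input dimension or on the smoothness of the target. The next result identifies the cause of this plateau.

\begin{informal}[The Output Stage Is the Bottleneck]
For $s\le3q$, the lower bound $\mathsf R(\eps)$ remains valid even if the hidden layers are replaced by an arbitrary function and are not counted. If zero weights are not counted, then the plateau disappears: the optimal order for ReLU PTs becomes $\eps^{-\max\{q,(s+q)/2\}}$, up to logarithmic factors.
\end{informal}

\paragraph{Comparison with Earlier Rates}
Take $\X=[0,1]^d$ and measures on a ball in $\R^D$ with $D>1$. The ReLU construction of \cite[Table~1 and Theorem~2]{K} has width of order $\eps^{-s}$, depth of order $\eps^{-2s-s^2/4}$, and of the order of $\eps^{-s-D}$ atoms. The resulting parameter bound is $O(\eps^{-4s-s^2/4}+\eps^{-s-D})$. For Lipschitz targets with $d=4$ and $D=2$ this is $O(\eps^{-20})$, while the optimal order is $\eps^{-4}$.

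The model has since been extended to constrained approximation \cite{KZLD}, to H\"older maps with values in $p$-Wasserstein and other metric spaces \cite{AKP,KLLHD}, and to maps between spaces of measures \cite{Wang}. These works give upper bounds or qualitative guarantees, and we know of no matching lower bound. The constructions in \cite{K,AKP} attach a separate quantized measure to each point of a net of the image. In the worst case this takes of the order of $\eps^{-s-q}$ atoms, before any network weight is counted. The rate \eqref{eq:rate} is smaller than this in every regime, and it is smaller by a power of $\eps$ whenever $s>q$.

For real-valued targets, optimal ReLU rates are known \cite{Yar,SYZ,Siegel}. Their exponent is half of the classical one, and the same effect is behind our third regime. The relation between the metric entropy of a Wasserstein space and the dimension of its base is studied in \cite{BB}.

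\paragraph{Connection to the Softmax Bottleneck}
Yang et al.\ \cite{Yang} observed that the width of the last hidden layer limits the rank of the log-probabilities of a softmax model. Madden, Fox and Thrampoulidis \cite{MFT} count the parameters needed to interpolate next-token distributions. Both results concern exact representation on a fixed vocabulary. Our lower bound must tolerate a Wasserstein error, and it must allow the mixed measures to depend on the target.

\paragraph{Methods and Their Origins}
We first round a measure on several scales, in the spirit of \cite{DSS,Chev}. For $s\le q$, we let logarithmically many rounded measures share their atoms. This adapts Lupanov's decomposition of Boolean matrices \cite{Lup}. For $s>q$, we construct an exponential family of dimension $O(\eps^{-q})$ whose values at \emph{binary} parameters form an $\eps$-net of the Wasserstein space. This is the main new construction. It combines Kashin representations \cite{Kashin,LV} with discrepancy rounding \cite{Spencer,LSV}. The binary parameters are stored by bit extraction \cite{BMM}, in the form given in \cite{VYS}. The lower bounds count sign patterns of polynomials, as in \cite{AFR,GJ}.

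\subsection*{The Probabilistic Transformer}

Throughout, $(\X,\varrho)$ is a non-empty compact metric space, $\Y\subseteq\R^D$ is non-empty and closed, and $1\le p<\infty$. The \emph{feature map} $\varphi:\X\to\R^d$ is continuous and injective. An affine rescaling can be absorbed into the first layer of a network, so we assume that $\varphi(\X)\subseteq[0,1]^d$.

\begin{definition}[Probabilistic Transformer \cite{K}]
A PT with activation function $\sigma$ is a map
\[
\hat T(x)=\sum_{n=1}^N\big[\Soft_N\big(\hat f(\varphi(x))\big)\big]_n\,\hat\mu_n,
\qquad
\hat f=A_J\circ\sigma\circ A_{J-1}\circ\dots\circ\sigma\circ A_0 .
\]
Here $A_j:\R^{d_j}\to\R^{d_{j+1}}$ is affine, $d_0=d$, $d_{J+1}=N$, and $\sigma$ acts coordinatewise. Each \emph{component} $\hat\mu_n$ is a probability measure on $\Y$ with at most $Q$ atoms. The number of parameters is
\[
\Par(\hat T)=NQ(D+1)+\sum_{j=0}^J d_{j+1}(d_j+1).
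\]
\end{definition}
This is the form of the model used in the proofs of \cite{K}, with the parameter count of its Definition~1.

\subsection{Notation}

We write $\Pp(\Y)$ for the probability measures on $\Y$ with finite $p$-th moment and $\W_p$ for the $p$-Wasserstein distance. The total mass of a finite measure $\rho$ is $|\rho|$. The covering number $\mathcal N(E,t)$ is the least number of closed balls of radius $t$, centred in $E$, that cover $E$. We put $t_+=\max\{t,0\}$, $\N=\{0,1,\dots\}$ and $\N_+=\N\setminus\{0\}$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed data of a statement, but not on the accuracy or on the target.

\section{Main Approximation Results}

\subsection{Universal Approximation: The General Case}

We measure the size of a family of measures by the number of points needed to quantize all of its members at once. Fix an auxiliary exponent $r\in(p,\infty)$.

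\begin{definition}[Multiscale Quantization Number]\label{def:K}
For $\M\subseteq\Pp(\Y)$ and $t>0$, let $\mathcal Q(\M,t)$ be the least cardinality of a non-empty set $Z\subseteq\Y$ such that
\[
\int\dist(y,Z)^r\,\mu(dy)\le t^r\qquad\text{for all }\mu\in\M .
\]
We call $\M$ \emph{quantizable} if $\mathcal Q(\M,t)$ is finite for every $t>0$. In that case $\mathcal Q(\M,t)=1$ for large $t$, and we put
\[
K(\M,\eps)=\sum_{j=0}^{j^\star}\mathcal Q(\M,2^j\eps),
\qquad
j^\star=\min\{j\in\N:\mathcal Q(\M,2^j\eps)=1\}.
\]
\end{definition}

For example, $K(\M,\eps)\lesssim\eps^{-D}$ for measures on $\R^D$ with a uniformly bounded moment of order greater than $r$; see Lemma~\ref{lem:quant}.

\begin{theorem}[Quantitative Approximation of Continuous Targets]\label{thm:general}
Let $f:\X\to\Pp(\Y)$ be continuous and let $\eps_A,\eps_Q>0$. Choose $b$, $M$ and $K$ as follows.
\begin{enumerate}[(a)]
\item Let $b\in\N_+$ be such that $\|\varphi(x)-\varphi(x')\|_\infty\le2^{-b}$ implies $\W_p(f(x),f(x'))\le\eps_A/2$. Let $M$ closed axis-parallel cubes of side $2^{-b}$ cover $\varphi(\X)$.
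\item Let $\M$ be a quantizable family such that each $f(x)$ is within $\W_p$-distance $\eps_Q/2$ of a member of $\M$. Put $K=K(\M,\eps_Q/8)$.
\end{enumerate}
Then there is a ReLU PT $\hat T$ with the following properties.
\begin{enumerate}[(i)]
\item \textbf{Approximation:} $\max_{x\in\X}\W_p(f(x),\hat T(x))<\eps_A+\eps_Q$.
\item \textbf{Parameter Count:} For a constant $C$ depending only on $d,D,p,r$,
\[
\Par(\hat T)\le C\Big(b+\min\Big\{K+\frac{MK}{\log(2K)},\ K^2+\sqrt{M(K+b)}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

The choices in (a) and (b) are always possible. Indeed, $f\circ\varphi^{-1}$ is uniformly continuous, and the compact set $f(\X)$ has a finite net of finitely supported measures \cite[Theorem~6.18]{Villani}. Thus Theorem~\ref{thm:general} applies to every target covered by \cite[Theorem~1]{K}, and it does not require $\Y$ to be path-connected. The approximate metric projection inequality in part (ii) of that theorem follows by applying Theorem~\ref{thm:general} with $\eps_Q/2$.

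\begin{corollary}[Other Activation Functions]\label{cor:act}
Let $\sigma\in C(\R)$. Suppose that ReLU is a locally uniform limit of $\sigma$-networks of one fixed architecture. Then Theorem~\ref{thm:general} holds for PTs with activation $\sigma$, with $C$ also depending on $\sigma$.
\end{corollary}

The hypothesis holds for leaky ReLU, softplus, GELU, SiLU, the sigmoid and $\tanh$; see \cite{ZLZ}. It fails for polynomial activations, which \cite{K} allows and for which we claim no upper bound.

\subsection{Optimal Rates: The H\"older Case}

\begin{condition}[Input Geometry]\label{cond:in}
There are $\alpha\in(0,1]$ and $d_\X>0$ such that $\|\varphi(x)-\varphi(x')\|\asymp\varrho(x,x')^\alpha$ for $x,x'\in\X$, and $\mathcal N(\X,t)\asymp t^{-d_\X}$ for $0<t\le1$.
\end{condition}

The first requirement is the bi-H\"older condition of \cite{K}. Cubes, compact smooth submanifolds and Ahlfors regular compact subsets of $[0,1]^d$ of positive dimension satisfy Condition~\ref{cond:in}, with $\varphi$ the inclusion.

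\begin{condition}[Output Geometry]\label{cond:out}
One of the following holds.
\begin{enumerate}[(a)]
\item $\Y=[0,1]^D$, $\M=\Pp(\Y)$ and $q=D$.
\item $\Y=\R^D$, $\M=\{\mu:\int\|y\|^{\bar r}\mu(dy)\le1\}$ for some $\bar r>p$, and $q=D$. In this case we take $r\in(p,\bar r)$.
\item $p=1$, $\M=\mathcal P_1(\Y)$, and $\Y$ is compact with $\mathcal N(\Y,t)\asymp t^{-q}$ for $0<t\le1$ and some $q>0$.
\end{enumerate}
\end{condition}

Fix $\beta\in(0,1]$ and put $s=d_\X/\beta$. Let $\mathcal H$ be the class of maps $f:\X\to\M$ such that $\W_p(f(x),f(x'))\le\varrho(x,x')^\beta$ for all $x,x'$. Define
\[
P_\sigma(\eps)=\sup_{f\in\mathcal H}\ \inf\Big\{\Par(\hat T):\ \hat T\text{ has activation }\sigma,\ \sup_{x\in\X}\W_p(f(x),\hat T(x))\le\eps\Big\}.
\]
The architecture, the weights and the components may all depend on $f$.

\begin{theorem}[Optimal Parameter Count]\label{thm:sharp}
Assume Conditions~\ref{cond:in} and~\ref{cond:out}, and let $\mathsf R$ be given by \eqref{eq:rate}. For all sufficiently small $\eps>0$,
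\[
P_{\operatorname{ReLU}}(\eps)\asymp\mathsf R(\eps).
\]
More precisely:
\begin{enumerate}[(i)]
\item \textbf{Upper Bound:} $P_\sigma(\eps)\lesssim\mathsf R(\eps)$ for every $\sigma$ as in Corollary~\ref{cor:act}.
\item \textbf{Cost of the Output Stage:} For every activation function $\sigma$,
\[
P_\sigma(\eps)\gtrsim\min\big\{\eps^{-(s+q)}/\log(1/\eps),\ \eps^{-2q}\big\}.
\]
This remains true if $\hat f=A_J\circ F$ for an arbitrary map $F:\R^d\to\R^{d_J}$, and only $NQ(D+1)+N(d_J+1)$ is counted.
\item \textbf{Cost of the Hidden Layers:} If $\sigma$ is piecewise polynomial with finitely many pieces, then $P_\sigma(\eps)\gtrsim\eps^{-(s+q)/2}$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} describes the PTs that attain these rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
\toprule
Regime & Parameters & $N$ & $Q$ & Hidden width\\
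\midrule
$s\le q$ & $\Theta\big(\eps^{-s-q}/\log\frac1\eps\big)$ & $O\big(\eps^{-s-q/2}/\log\frac1\eps\big)$ & $O(\eps^{-q/2})$ & $O(\log\frac1\eps)$\\
$q<s\le3q$ & $\Theta(\eps^{-2q})$ & $O(\eps^{-q})$ & $1$ & $O(\eps^{-q})$\\
$s>3q$ & $\Theta(\eps^{-(s+q)/2})$ & $O(\eps^{-q})$ & $1$ & $O(\eps^{-q})$\\
\bottomrule
\end{tabular}
\caption{Optimal ReLU probabilistic transformers.}
\label{tab}
\end{table}

\section{Circumventing the Softmax Bottleneck}

By Theorem~\ref{thm:sharp}(ii), better hidden layers cannot remove the plateau. Sparse storage of the weights can. Let $\Par_0(\hat T)$ be $NQ(D+1)$ plus the number of \emph{non-zero} weights and biases of $\hat f$. Define $P^0(\eps)$ as $P_{\operatorname{ReLU}}(\eps)$, with $\Par_0$ in place of $\Par$.

\begin{theorem}[Sparse Probabilistic Transformers]\label{thm:sparse}
Assume Conditions~\ref{cond:in} and~\ref{cond:out}. For all sufficiently small $\eps>0$,
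\[
\eps^{-q}+\eps^{-(s+q)/2}\ \lesssim\ P^0(\eps)\ \lesssim\ \eps^{-q}\log^2(1/\eps)+\eps^{-(s+q)/2}\sqrt{\log(1/\eps)} .
\]
\end{theorem}

For $s\le q$, a whole conditional distribution therefore costs no more, up to logarithms, than the atoms of a single worst-case output measure.

\section{Application: Transition Laws of Diffusions}

One of the motivating examples in \cite{K} is the law of the solution of
\[
dX_t^x=\mathsf a(t,X^x_t)\,dt+\Sigma(t,X^x_t)\,dB_t,\qquad X_0^x=x\in\R^D,
\]
where $B$ is a Brownian motion. Assume that the coefficients are continuous and that they are Lipschitz in the state, uniformly in $t\in[0,1]$.

\begin{corollary}[Transition Laws]\label{cor:sde}
For each $\eps\in(0,1)$ there is a ReLU PT with the identity feature map and $O(\eps^{-2D})$ parameters such that
\[
\W_p\big(\operatorname{Law}(X^x_t),\hat T(t,x)\big)\le\eps\qquad\text{for all }(t,x)\in[0,1]^{1+D}.
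\]
The implied constant depends only on $D$, $p$ and the coefficients.
\end{corollary}

No ellipticity is needed. We do not claim that this rate is optimal within the smaller class of diffusions.

\section{Conclusion}

The size of an optimal probabilistic transformer is governed by two numbers: the number $M\asymp\eps^{-s}$ of distinguishable inputs and the number $K\asymp\eps^{-q}$ of distinguishable output locations. That size has order
\[
\min\{MK/\log K,\ K^2\}+\sqrt{MK}.
\]
The first term is forced by the output stage, and the second by the capacity of ReLU networks. As in \cite{K}, the parameters are unrestricted real numbers. Our constructions use large weights of high precision, and they give no guarantee about training.

\appendix

\section{Background}

We use four standard facts.

\paragraph{Convexity}
Mixing couplings shows that, for probability weights $\pi_i$,
\begin{equation}\label{eq:convex}
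\W_p\Big(\mu,\sum_i\pi_i\nu_i\Big)^p\le\sum_i\pi_i\,\W_p(\mu,\nu_i)^p .
\end{equation}

\paragraph{Volume Bound}
Every subset of the unit ball of an $n$-dimensional normed space has a $t$-net of at most $(1+2/t)^n$ points. In particular, the unit ball of $\ell_1^n$ can be partitioned into at most $65^n$ sets of diameter at most $1/16$.

\paragraph{Spencer's Theorem \cite{Spencer}}
There is an absolute constant $C_S$ such that every $n\times n$ matrix $G$ with entries in $[-1,1]$ admits $\chi\in\{\pm1\}^n$ with $\|G\chi\|_\infty\le C_S\sqrt n$. Padding with zeros extends this to matrices with at most $n$ rows and at most $n$ columns.

\paragraph{Warren's Bound \cite{Warren,GJ}}
If $m\ge v$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(8\mathrm e\Delta m/v)^v$ sign patterns in $\{-,0,+\}^m$. Hence, for every $m$, the number of sign patterns is at most
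\begin{equation}\label{eq:warren}
\big(22\Delta(1+m/v)\big)^v .
\end{equation}

\section{Proof of the Upper Bounds}

\subsection{Rounding Lemmata}

Define $\eta$ by $\eta^{1-p/r}=2^{-p-1}$. Then $0<\eta\le2^{-p-1}\le1/4$. Call $\mathcal R\subseteq[0,\infty)^n$ a \emph{rounding set} if, for every $m\in[0,\infty)^n$ with $\|m\|_1\le1$, some $u\in\mathcal R$ satisfies
\[
u\le m\ \text{ coordinatewise},\qquad \|m-u\|_1\le\eta .
\]
Rounding each coordinate down shows that
\begin{equation}\label{eq:lattice}
\big\{(\eta/n)\,k:\ k\in\N^n,\ \|k\|_1\le n/\eta\big\}
\end{equation}
is a rounding set. We also need one in which the logarithms of the non-zero entries are affine functions of $O(n)$ bits.

\begin{lemma}[Log-Linear Rounding]\label{lem:loglin}
For each $n\in\N_+$ there are an integer $w\le C_\eta n$ and an affine map $L:\R^w\to\R^n$ such that
\[
\Big\{\big(\xi_k\exp(L(z)_k)\big)_{k=1}^n:\ \xi\in\{0,1\}^n,\ z\in\{0,1\}^w\Big\}
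\]
is a rounding set. The constant $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
\textbf{Step 1 -- A Kashin Matrix.}
We recall the standard construction of a matrix $G\in\{\pm1\}^{n\times n'}$, with $n'=C_0n$ and $C_0$ absolute, such that
\begin{equation}\label{eq:kashin}
\|G^\top y\|_1\ge n\|y\|_2\qquad(y\in\R^n).
\end{equation}
Let the entries of $G$ be independent random signs, and put $\Phi(y)=\|G^\top y\|_1/n'$. For a unit vector $y$ and a column $g$, the variable $X=|\langle g,y\rangle|$ satisfies $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. By H\"older's inequality, $3^{-1/2}\le\mathbb EX\le1$. Also, $X$ is sub-Gaussian with an absolute constant. Hence $\Phi(y)\in[1/2,3/2]$ with probability at least $1-2\exp(-cn')$, where $c>0$ is absolute.

For a large integer $C_0\ge4$, some $G$ therefore satisfies these bounds at all points of a $1/8$-net of the sphere of cardinality at most $17^n$. Since $\Phi$ is a seminorm, its maximum on the sphere is at most $(3/2)/(7/8)<2$. Its minimum is then at least $1/2-2/8=1/4$, which gives \eqref{eq:kashin}. Comparing support functions shows that $G[-1,1]^{n'}$ contains the centred Euclidean ball of radius $n$.

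\textbf{Step 2 -- Discrepancy Rounding.}
We claim that for $l\in\N$ and $t\in[-1,1]^{n'}$ there is $t'\in[-1,1]^{n'}\cap2^{-l}\Z^{n'}$ with
\begin{equation}\label{eq:disc}
\|G(t-t')\|_\infty\le C_S\sqrt{n'}\,2^{-l}.
\end{equation}
The argument is that of \cite{LSV}. The set of $t$ for which the claim holds is closed, so we may assume that $t\in2^{-l'}\Z^{n'}$ for some $l'>l$. For $j=l',\dots,l+1$ in turn, change by $\pm2^{-j}$ each coordinate that is an odd multiple of $2^{-j}$. Choose the signs by Spencer's theorem for the corresponding columns of $G$. The vector stays in $[-1,1]^{n'}$, it now lies in $2^{-j+1}\Z^{n'}$, and its image under $G$ moves by at most $C_S\sqrt{n'}\,2^{-j}$ in the maximum norm. Summing over $j$ gives \eqref{eq:disc}.

\textbf{Step 3 -- Encoding the Logarithms.}
Put $\tau=\eta/(2n)$ and $R=\sqrt{2/\eta}$. Fix $l$, depending only on $\eta$, with $RC_S\sqrt{C_0}\,2^{-l}\le\eta/4$.

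Let $m\ge0$ with $\|m\|_1\le1$. If $m_k\ge\tau$, set $\xi_k=1$ and $a_k=\log(m_k/\tau)$. Otherwise set $\xi_k=a_k=0$. Since $(\log x)^2\le x$ for $x\ge1$, we have $\|a\|_2^2\le1/\tau=R^2n$. By Step~1, $a=Rn^{-1/2}Gt$ for some $t\in[-1,1]^{n'}$. By Step~2, the vector $a'=Rn^{-1/2}Gt'$ satisfies $\|a-a'\|_\infty\le\eta/4$. Put
\[
u_k=\xi_k\,\tau\exp(a'_k-\eta/4).
\]
If $\xi_k=1$, then $\exp(-\eta/2)\,m_k\le u_k\le m_k$. Hence $u\le m$ and $\|m-u\|_1\le n\tau+\eta/2=\eta$.

Finally, each $2^l(t'_i+1)$ is an integer in $[0,2^{l+1}]$. Let $z$ list the $w=(l+2)n'$ binary digits of these integers. Then $(\log\tau+a'_k-\eta/4)_k$ is an affine function $L(z)$, and $L$ does not depend on $m$.
\end{proof}

Rounding on one scale loses a fraction $\eta$ of the mass. The next lemma recovers that mass on successively coarser scales. In the notation of Definition~\ref{def:K}, put $K_j=\mathcal Q(\M,2^j\eps)$, and let $Z_j=\{y_{j,1},\dots,y_{j,K_j}\}$ be a set attaining this number.

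\begin{lemma}[Multiscale Rounding]\label{lem:multi}
Let $\M$ be quantizable, and let $\mathcal R_j\subseteq[0,\infty)^{K_j}$ be rounding sets for $0\le j\le j^\star$. For each $\mu\in\M$ there are $u_j\in\mathcal R_j$ such that
\[
\rho=\sum_{j=0}^{j^\star}\eta^j\sum_{k=1}^{K_j}u_{j,k}\,\delta_{y_{j,k}}
\]
satisfies $3/4\le|\rho|\le1$ and $\W_p(\mu,\rho/|\rho|)\le4\eps$.
\end{lemma}

\begin{proof}
Put $\mu_0=\mu$. Suppose that $\mu_j\le\mu$ and $|\mu_j|\le\eta^j$. Partition $\Y$ into Borel sets $V_{j,k}$ on which $y_{j,k}$ is a nearest point of $Z_j$. Let $u_j\in\mathcal R_j$ be a rounding of the vector with entries $m_k=\eta^{-j}\mu_j(V_{j,k})$. With the convention $0/0=0$, define
\[
\nu_j=\sum_k\frac{u_{j,k}}{m_k}\,\mu_j|_{V_{j,k}},\qquad \mu_{j+1}=\mu_j-\nu_j .
\]
Then $0\le\mu_{j+1}\le\mu$ and $|\mu_{j+1}|\le\eta^{j+1}$. Moving $\nu_j|_{V_{j,k}}$ to $y_{j,k}$, for all $j$ and $k$, produces $\rho$. The mass left over is $\tau=|\mu_{j^\star+1}|=1-|\rho|\le\eta^{j^\star+1}\le1/4$.

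If $0\le\nu\le\mu$ and $|\nu|\le\eta^i$, then H\"older's inequality gives
\[
\int\dist(y,Z_j)^p\,\nu(dy)\le(2^j\eps)^p\,\eta^{i(1-p/r)}=2^{jp-i(p+1)}\eps^p .
\]
So moving $\nu_j$ costs at most $2^{-j}\eps^p$. Moving $\mu_{j^\star+1}$ to the only point $y_\star$ of $Z_{j^\star}$ costs at most $2^{-j^\star-1}\eps^p$. Therefore $\W_p(\mu,\rho+\tau\delta_{y_\star})\le2\eps$.

Since $\W_p(\mu,\delta_{y_\star})\le2^{j^\star}\eps$, the triangle inequality yields $\int\|y-y_\star\|^p\rho(dy)\le(3\cdot2^{j^\star}\eps)^p$. Now $\rho/|\rho|=\rho+\tau\rho/|\rho|$, and hence
\[
\W_p\big(\rho+\tau\delta_{y_\star},\rho/|\rho|\big)^p
\le\frac{\tau}{1-\tau}\,(3\cdot2^{j^\star}\eps)^p
\le2\cdot2^{-(p+1)(j^\star+1)}(3\cdot2^{j^\star}\eps)^p
\le(3\eps/2)^p .
\]
The two distances add up to less than $4\eps$.
\end{proof}

\begin{lemma}[Quantization Rates]\label{lem:quant}
Suppose either that $\Y$ is compact with $\mathcal N(\Y,t)\lesssim t^{-q}$ for $t\le1$ and some $q>0$, or that $\Y=\R^D$, $q=D$, and the members of $\M$ have uniformly bounded moments of some order $\bar r>r$. Then $\M$ is quantizable and $K(\M,\eps)\lesssim\eps^{-q}$ for $\eps\le1$.
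\end{lemma}

\begin{proof}
It suffices to prove $\mathcal Q(\M,t)\lesssim t^{-q}$ for $t\le1$. The terms of $K(\M,\eps)$ with $2^j\eps\le1$ are then bounded by a geometric series, and the other terms contribute $O(1)$.

In the compact case, $\mathcal Q(\M,t)\le\mathcal N(\Y,t)$. In the other case, let $S_0$ be the closed unit ball, and let $S_i=\{2^{i-1}<\|y\|\le2^i\}$ for $i\ge1$. Put $t_i=t\,2^{i\bar r/r}$. Let $Z$ consist of the origin and, for each $i$ with $t_i<2^i$, a $t_i$-net of $S_i$ with at most $(3\cdot2^i/t_i)^D$ points. Since $\bar r>r$, we get $\#Z\lesssim t^{-D}$. For $y\in S_i$,
\[
\dist(y,Z)^r\le t_i^r\le2^{\bar r}t^r(1+\|y\|^{\bar r}).
\]
Integrating, and rescaling $t$ by a constant, proves the claim.
\end{proof}

\subsection{Network Lemmata}

For a ReLU network $F$ with layer dimensions $d_0,\dots,d_{J+1}$, put $\size(F)=\sum_jd_j^2$. Such a network has at most $2\size(F)$ parameters. We call $F$ \emph{narrow} if its width is bounded in terms of $d$ alone.

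A value can be carried through a layer by $t=t_+-(-t)_+$; we call this an \emph{identity layer}. We compose networks by placing an identity layer between them. The size of any chain of networks is then at most four times the sum of their sizes. The same holds for the number of non-zero parameters.

Parts (i)--(iii) of the next lemma are known, and part (iii) follows \cite{VYS}. We include proofs to make the counts explicit.

\begin{lemma}[Arithmetic with ReLU Networks]\label{lem:nets}
Let $B,B',M\in\N_+$ and $\kappa\in(0,1)$.
\begin{enumerate}[(i)]
\item A narrow network of depth $O(B)$ computes $\lfloor t\rfloor$ for all $t\in[0,2^B)$ with fractional part at most $1-\kappa$. In particular, a narrow network of depth $O(B)$ splits each $(B+B')$-bit integer into the integers formed by its first $B$ and its last $B'$ bits.
\item A narrow network of depth $O(M)$ computes the piecewise linear interpolant of any $M$ points with distinct abscissae.
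\item Any map from $M$ distinct $B$-bit integers to $B$-bit integers is computed by a narrow network of depth $O(B+\sqrt{MB})$.
\item A network of size $O(B^2)$ and depth $O(B)$, with $O(B\log(2B))$ non-zero parameters, maps each $B$-bit integer to the vector of its bits.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $l=B-1,\dots,0$, compute $\chi=\kappa^{-1}\big((t-2^l+\kappa)_+-(t-2^l)_+\big)$. By the assumption on the fractional part, $\chi$ is the indicator of $t\ge2^l$. Subtract $2^l\chi$ from $t$ and add it to an accumulator. This does not change the fractional part, and at the end the accumulator holds the integer part. To split an integer $S$, take $t=2^{-B'}S$ and $\kappa=2^{-B'}$.

(ii) The interpolant is an affine function plus at most $M$ terms of the form $c\,(t-t_i)_+$. Add one term per layer.

(iii) Call the inputs keys and the outputs values. Sort the keys, and group them into $\lceil M/m\rceil$ blocks of at most $m=\lceil\sqrt{M/B}\rceil$ consecutive keys. For each block, concatenate its key--value pairs into one integer with $2mB$ bits, padding with pairs $(0,0)$ if necessary. Apply (ii) with nodes at the first and last key of each block. This maps a key $k$ to the integer of its block, in depth $O(\sqrt{MB})$.

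Next, read off the pairs $(k',v')$ one at a time by (i), and add $(v'-2^B|k-k'|)_+$ to an accumulator. This term equals $v'$ if $k=k'$ and vanishes otherwise. The second stage has depth $O(mB)=O(B+\sqrt{MB})$.

(iv) We may assume that $B$ is a power of two. At stage $j=0,\dots,\log_2B-1$, split $2^j$ integers of $B2^{-j}$ bits into halves, in parallel, using (i). This stage has width $O(2^j)$ and depth $O(B2^{-j})$, so its size is $O(B2^j)$. It has $O(B)$ non-zero parameters. Sum over $j$.
\end{proof}

A continuous network cannot identify the grid cell of every input. We therefore use $d+1$ diagonally shifted grids, a device familiar from computational geometry \cite{Chan}. A gate signals when the computed cell is unreliable.

\begin{lemma}[Keys and Gates]\label{lem:keys}
Let $b\in\N_+$. For $e=0,\dots,d$ there are a grid of half-open cubes of side $2^{-b}$, a set $U_e\subseteq[0,1]^d$, and a narrow network $(\key_e,\gate_e):\R^d\to\R\times[0,\infty)$ of depth $O(b)$ such that:
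\begin{enumerate}[(i)]
\item for $u\in U_e$, $\key_e(u)$ is a $d(b+1)$-bit integer that labels the grid cube containing $u$, and different cubes have different labels;
\item $\gate_e\ge1$ on $[0,1]^d\setminus U_e$;
\item each $u\in[0,1]^d$ satisfies $\gate_e(u)=0$ for some $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=1/(4(d+1))$ and $t_l=2^bu_l+e/(d+1)\in[0,2^{b+1})$. Let $U_e$ be the set on which $\dist(t_l,\Z)\ge\kappa$ for all $l$. On this set, Lemma~\ref{lem:nets}(i) computes $\key_e=\sum_{l=1}^d2^{(b+1)(l-1)}\lfloor t_l\rfloor$.

The map $t\mapsto|t-2^j|$ sends $[0,2^{j+1}]$ to $[0,2^j]$ and preserves the distance to $\Z$. Apply it for $j=b,\dots,0$, and then apply $t\mapsto\frac12-|t-\frac12|$. This computes $\dist(t_l,\Z)$ exactly. Define
\[
\gate_e=\kappa^{-1}\sum_{l=1}^d\big(2\kappa-\dist(t_l,\Z)\big)_+ .
\]
Then (ii) holds. Distinct shifts differ by at least $4\kappa$ modulo $1$. So for each coordinate $l$, at most one $e$ has $\dist(t_l,\Z)<2\kappa$. There are $d$ coordinates and $d+1$ shifts, which proves (iii).
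\end{proof}

\subsection{Proof of the General Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
All implied constants depend only on $d,D,p,r$.

\medskip\noindent\textbf{Step 1 -- Reduction to Finitely Many Measures.}
Fix a shift $e$. Call an integer \emph{occupied} if it equals $\key_e(\varphi(x))$ for some $x$ with $\varphi(x)\in U_e$. A closed cube of side $2^{-b}$ meets at most $2^d$ grid cubes, so there are at most $2^dM$ occupied keys. We discard any shift with no occupied key; its gate never vanishes on $\varphi(\X)$.

For each occupied key $k$, choose a corresponding point $x_k$. Apply Lemma~\ref{lem:multi} with $\eps=\eps_Q/8$ to a member of $\M$ within $\eps_Q/2$ of $f(x_k)$. The rounding sets will be specified in Steps~3 and~4. We obtain $\rho_k$ with $\W_p(f(x_k),\rho_k/|\rho_k|)\le\eps_Q$.

A \emph{decoder} consists of a ReLU network $F_e:\R\to\R^{w_e}$, an affine map $L_e:\R^{w_e}\to\R^{N_e}$, and components $\hat\mu_{e,n}$ with at most $Q$ atoms, such that
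\[
T_e(t)=\sum_{n=1}^{N_e}\big[\Soft_{N_e}(L_e(F_e(t)))\big]_n\,\hat\mu_{e,n}
\]
satisfies $\W_p(T_e(k),\rho_k/|\rho_k|)\le\eps_A/4$ for every occupied $k$. By the choice of $b$, every decoder satisfies
\begin{equation}\label{eq:local}
\W_p\big(f(x),T_e(\key_e(\varphi(x)))\big)\le\eps_Q+\tfrac34\eps_A
\qquad\text{whenever }\varphi(x)\in U_e .
\end{equation}

\medskip\noindent\textbf{Step 2 -- Gluing the Decoders.}
Suppose that we have a decoder for each shift. Let $\hat T$ have all the components $\hat\mu_{e,n}$, with logits
\[
L_e\big(F_e(\key_e(u))\big)_n-\Lambda\gate_e(u),\qquad u=\varphi(x).
\]
Then $\hat T(x)=\sum_e\pi_e(x)\,T_e(\key_e(u))$, where $\pi_e(x)$ is proportional to $E_e(x)\exp(-\Lambda\gate_e(u))$. Here $E_e(x)$ is the softmax normalizer of the $e$-th decoder. It is positive, continuous on the compact space $\X$, and independent of $\Lambda$.

By Lemma~\ref{lem:keys}(ii) and (iii), there is $C'$ independent of $\Lambda$ and $x$ such that $\pi_e(x)\le C'\exp(-\Lambda)$ whenever $u\notin U_e$. The number $R=\max_{x,e,n}\W_p(f(x),\hat\mu_{e,n})$ is finite. Hence \eqref{eq:convex} and \eqref{eq:local} give
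\[
\W_p(f(x),\hat T(x))^p\le\big(\eps_Q+\tfrac34\eps_A\big)^p+(d+1)C'R^p\exp(-\Lambda).
\]
This proves (i) for large $\Lambda$.

To count parameters, note that $u\mapsto(F_e(\key_e(u)),\gate_e(u))$ has size $O(b+\size(F_e))$. Equalize the depths of these networks by inserting identity layers \emph{at the input}, where they have width $2d$. Run the networks in parallel, pass their outputs through one identity layer, and apply the final affine map. This gives
\begin{equation}\label{eq:count}
\Par(\hat T)\lesssim b+\max_e\size(F_e)+\big(\max_eN_e\big)\big(Q+\max_ew_e\big).
\end{equation}
The sum of the squared hidden widths obeys the same bound. It remains to construct two decoders, one for each term of the minimum in (ii). We drop the index $e$.

\medskip\noindent\textbf{Step 3 -- A Decoder That Shares Atoms.}
Use the rounding sets \eqref{eq:lattice}. List the $K$ points $y_{j,k}$ as $y_1,\dots,y_K$, with repetitions allowed. Give a point $y_l$ from level $j$ the unit mass $a_l=\eta^{j+1}/K_j$. Every rounded measure then has the form
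\begin{equation}\label{eq:dictionary}
\sum_{l=1}^Kc_l\,a_l\,\delta_{y_l},\qquad c_l\in\N,\qquad\sum_{l=1}^Kc_l\le K/\eta .
\end{equation}
Put $m=\max\{1,\lfloor\frac14\log_2K\rfloor\}$ and $Q=\lceil\sqrt K\rceil$, so that $4^m\le4Q$. Divide the rounded measures of the occupied keys into $G=O(1+M/m)$ groups of $m$ measures, filling the last group with repetitions. Assign to each key one group index and one position in that group.

Fix a group. Call its members $\rho^{(1)},\dots,\rho^{(m)}$, and write $c_{i,l}$ for their coefficients in \eqref{eq:dictionary}. For each $l$, write $(c_{i,l})_{i=1}^m$ as a sum of $\lceil\frac1m\sum_ic_{i,l}\rceil$ vectors in $\N^m$ of $\ell_1$-norm at most $m$. Regard each summand as a \emph{piece}. The piece carries the measure $a_l\delta_{y_l}$, and its \emph{type} is the summand itself. There are at most $K+K/\eta$ pieces and at most $\binom{2m}{m}\le4^m$ types.

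Collect the pieces of each type into as few batches of at most $Q$ pieces as possible. The number of batches is at most
\[
4^m+(1+1/\eta)K/Q=O(Q).
\]
Let $\zeta_n\in\N^m$ be the type of batch $n$, and let $\lambda_n$ be the sum of the measures carried by its pieces. By construction, $\rho^{(i)}=\sum_n\zeta_{n,i}\lambda_n$. The components $\hat\mu_n=\lambda_n/|\lambda_n|$ have at most $Q$ atoms, and
\[
\rho^{(i)}/|\rho^{(i)}|=\sum_n\omega_{n,i}\,\hat\mu_n,
\qquad
\omega_{n,i}=\zeta_{n,i}\,|\lambda_n|/|\rho^{(i)}| .
\]
Doing this for every group produces $N=O(GQ)$ components.

By Lemma~\ref{lem:nets}(ii), a narrow network of depth $O(M)$ maps each occupied key to $(g,g^2,i)$, where $g$ is its group index and $i$ its position. Two more layers compute the indicators $\chi_{i'}=(1-|i-i'|)_+$ for $1\le i'\le m$. Let $F$ have output $(g,g^2,\chi)$. Then $w=m+2$ and $\size(F)=O(M+m^2)$. Give batch $n$ of group $g'$ the logit
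\[
\sum_{i'=1}^m\chi_{i'}\log\big(\omega_{n,i'}+\exp(-\Lambda')\big)-\Lambda'\big(g^2-2gg'+(g')^2\big).
\]
This is affine in $(g,g^2,\chi)$. As $\Lambda'\to\infty$, its exponential tends to $\omega_{n,i}$ if $g'=g$ and to $0$ otherwise. There are finitely many keys and atoms, so a large $\Lambda'$ yields a decoder. By \eqref{eq:count},
\[
\Par(\hat T)\lesssim b+M+m^2+GQ^2\lesssim b+K+\frac{MK}{\log(2K)} .
\]

\medskip\noindent\textbf{Step 4 -- A Log-Linear Decoder.}
Use instead the rounding sets of Lemma~\ref{lem:loglin}, with affine map $L^{(j)}$ on level $j$. Each rounded measure is now described by a string $(\xi^{(j)},z^{(j)})_{j\le j^\star}$ of $w=O(\sum_jK_j)=O(K)$ bits.

Apply Lemma~\ref{lem:nets}(iii) with $B=\max\{w,d(b+1)\}$ to map each occupied key to the integer whose binary expansion is this string. Then expand the integer into its $w$ bits by Lemma~\ref{lem:nets}(iv). The resulting network satisfies
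\[
\size(F)\lesssim b+\sqrt{M(K+b)}+K^2 .
\]
Take the $N=K$ components $\delta_{y_{j,k}}$, so that $Q=1$. Give them the logits
\[
j\log\eta+L^{(j)}(z^{(j)})_k-\Lambda'\big(1-\xi^{(j)}_k\big).
\]
These are affine in the bits. As $\Lambda'\to\infty$, their exponentials tend to the masses $\eta^ju_{j,k}$ of Lemma~\ref{lem:multi}, whose sum is at least $3/4$. A large $\Lambda'$ again yields a decoder, and \eqref{eq:count} gives
\[
\Par(\hat T)\lesssim b+K^2+\sqrt{M(K+b)} .
\]
Choosing the cheaper of the two constructions proves (ii).
\end{proof}

\subsection{Proofs of the Remaining Upper Bounds}

\begin{proof}[Proof of Corollary~\ref{cor:act}]
Replace each ReLU in $\hat T$ by an approximating $\sigma$-network. A hidden layer of width $d_j$ becomes a bounded number of layers of width $O(d_j)$. Since \eqref{eq:count} also bounds the sum of the squared hidden widths, the parameter bound changes by a constant factor. As the approximation of ReLU improves, the logits converge uniformly on $\varphi(\X)$. The atoms are fixed, so the outputs converge uniformly in $\W_p$. The strict inequality in (i) is therefore eventually preserved.
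\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Take $\eps_A=\eps_Q=\eps/2$. By Condition~\ref{cond:in}, we may choose $2^{-b}\asymp\eps^{\alpha/\beta}$ for all $f\in\mathcal H$ at once. For a small constant $c>0$, the map $\varphi$ sends each ball of radius $c\eps^{1/\beta}$ into a cube of side $2^{-b}$. Together with Lemma~\ref{lem:quant}, this gives
\begin{equation}\label{eq:bMK}
b\lesssim\log(1/\eps),\qquad M\lesssim\eps^{-s},\qquad K\lesssim\eps^{-q}.
\end{equation}
Theorem~\ref{thm:general} and Corollary~\ref{cor:act} now yield
\[
P_\sigma(\eps)\lesssim\min\big\{\eps^{-s-q}/\log(1/\eps),\ \eps^{-2q}+\eps^{-(s+q)/2}\big\}\asymp\mathsf R(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Upper Bound in Theorem~\ref{thm:sparse}]
We construct a third decoder. Write each coefficient in \eqref{eq:dictionary} in binary, as $c_l=\sum_i2^i\xi_{l,i}$. This takes $w=O(K\log(2K))$ bits in total. For each bit, take a component $\delta_{y_l}$ with logit $\log(2^ia_l)-\Lambda'(1-\xi_{l,i})$. Compute the bits from the key by Lemma~\ref{lem:nets}(iii) and (iv). As in Step~4, this is a decoder for large $\Lambda'$.

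Each logit depends on a single bit. The gluing in Step~2 adds $O(1)$ non-zero parameters per layer and per component. Hence
\[
\Par_0(\hat T)\lesssim b+\sqrt{M(w+b)}+w\log(2w),
\]
and \eqref{eq:bMK} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sde}]
By the standard moment estimates for equations with Lipschitz coefficients \cite{Kunita}, each moment of $X_t^x$ is bounded on $[0,1]^{1+D}$, and on this set
\[
\|X_t^x-X_{t'}^{x'}\|_{L^p}\lesssim|t-t'|^{1/2}+\|x-x'\| .
\]
Apply Theorem~\ref{thm:general} with $\eps_A=\eps_Q=\eps/2$, with $\M$ the family of these laws, and with the feature map $\varphi(t,x)=(t,\eps x)$. The constant in that theorem does not depend on $\varphi$. We may take $2^{-b}\asymp\eps^2$ and $M\lesssim\eps^{-2-D}$. Lemma~\ref{lem:quant} gives $K\lesssim\eps^{-D}$. So $O(\eps^{-2D}+\eps^{-D-1})=O(\eps^{-2D})$ parameters suffice. Finally, absorb the linear map $\varphi$ into the first layer.
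\end{proof}

\section{Proof of the Lower Bounds}

Assume Conditions~\ref{cond:in} and~\ref{cond:out}, let $\eps$ be small, and put $h=16\eps$. In this appendix, $M$ and $K$ denote the numbers given by the next lemma.

\subsection{A Family of Hard Targets}

\begin{lemma}[Hard Targets]\label{lem:hard}
There are $M\asymp\eps^{-s}$ points $x_i\in\X$ and $K\asymp\eps^{-q}$ pairs $y_k^-,y_k^+\in\Y$ with the following properties. The $2K$ points $y_k^\pm$ are at mutual distance at least $h$. For each $\theta\in\{\pm1\}^{M\times K}$, some $f_\theta\in\mathcal H$ satisfies
\[
f_\theta(x_i)=\frac1K\sum_{k=1}^K\delta_{y_k^{\theta_{ik}}},\qquad i=1,\dots,M .
\]
\end{lemma}

\begin{proof}
Let $\Y_0=\Y$ in cases (a) and (c), and let $\Y_0$ be the closed unit ball in case (b). Every probability measure on $\Y_0$ belongs to $\M$. A maximal $h$-separated subset of $\Y_0$ has $n\asymp h^{-q}$ points. For a large constant $\lambda$ and all small $h$, we can partition $\Y_0$ into at most $n/2$ sets of diameter at most $\lambda h$. Pair up the separated points within each set. At most $n/2$ points remain unpaired, so we obtain $K\ge n/4$ pairs with $\|y_k^+-y_k^-\|\le\lambda h$.

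Let $\{x_i\}_{i=1}^M$ be a maximal set with $\varrho(x_i,x_j)^\beta\ge\lambda h$ for $i\ne j$. Then $M\asymp h^{-s}$. With the convention $\dist(x,\emptyset)=\infty$, put
\[
t_k(x)=\min\Big\{1,\ (\lambda h)^{-1}\dist\big(x,\{x_i:\theta_{ik}=-1\}\big)^\beta\Big\}.
\]
Then $t_k(x_i)=(1+\theta_{ik})/2$ and $|t_k(x)-t_k(x')|\le\varrho(x,x')^\beta/(\lambda h)$. In cases (a) and (b), where $\Y_0$ is convex, define
\[
f_\theta(x)=\frac1K\sum_k\delta_{(1-t_k(x))y_k^-+t_k(x)y_k^+}.
\]
In case (c), where $p=1$, define
\[
f_\theta(x)=\frac1K\sum_k\Big((1-t_k(x))\,\delta_{y_k^-}+t_k(x)\,\delta_{y_k^+}\Big).
\]
In both cases, coupling the $k$-th terms with each other gives
\[
\W_p(f_\theta(x),f_\theta(x'))\le\lambda h\max_k|t_k(x)-t_k(x')|\le\varrho(x,x')^\beta .\qedhere
\]
\end{proof}

Define the test functions and the linear map
\[
g_k(y)=\big(1-\tfrac2h\|y-y_k^+\|\big)_+-\big(1-\tfrac2h\|y-y_k^-\|\big)_+,
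\qquad
\Gamma\nu=\Big(\int g_k\,d\nu\Big)_{k=1}^K .
\]
The $2K$ tent functions are positive on disjoint balls. So $\sum_k|g_k|\le1$, and every signed sum $\sum_k\pm g_k$ is $(2/h)$-Lipschitz on $\R^D$. For probability measures $\nu,\nu'$ it follows that
\begin{equation}\label{eq:Gamma}
\|\Gamma\nu\|_1\le1,\qquad\|\Gamma\nu-\Gamma\nu'\|_1\le\tfrac2h\W_1(\nu,\nu')\le\tfrac1{8\eps}\W_p(\nu,\nu').
\end{equation}
Moreover, $\Gamma f_\theta(x_i)$ is the $i$-th row of $\theta/K$.

For a matrix $U$ with $M$ rows, put $\|U\|=\frac1M\sum_{i,k}|U_{ik}|$. Diameters of sets of matrices refer to this norm. For a PT $\hat T$, let $U(\hat T)$ be the matrix with rows $\Gamma\hat T(x_i)$.

\begin{lemma}[Counting Lemma]\label{lem:counting}
Let $\mathcal T$ be a family of PTs such that each $f\in\mathcal H$ is uniformly within $\eps$ of a member of $\mathcal T$. If $U(\mathcal T)$ is covered by $\exp(H)$ sets of diameter at most $1/4$, then $H\ge MK/32$.
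\end{lemma}

\begin{proof}
Choose one representative from each set. By \eqref{eq:Gamma}, each $\theta$ satisfies $\|U-\theta/K\|\le1/4+1/8$ for some representative $U$. An entry at which $\theta_{ik}$ differs from the sign of $U_{ik}$ contributes at least $1/(MK)$ to this norm; here we count $0$ as positive. So there are at most $3MK/8$ such entries. For a fixed $U$, Hoeffding's inequality shows that at most a fraction $\exp(-MK/32)$ of all $\theta$ have this property.
\end{proof}

\subsection{Entropy Lemmata}

The first lemma places no restriction on how the last hidden vector is computed.

\begin{lemma}[Entropy of a Softmax Layer]\label{lem:softmax}
Let $N(w+1)\le P$. Consider all $M\times N$ matrices $S$ with rows $\Soft_N(Az_i+c)$, where $A\in\R^{N\times w}$, $c\in\R^N$ and $z_1,\dots,z_M\in\R^w$ are arbitrary. These matrices are covered by $\exp(H)$ sets of diameter at most $1/8$, where
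\[
H\le C\big(P\log(2P)+M\sqrt P\big)
\]
and $C$ is absolute.
\end{lemma}

\begin{proof}
Put $u=w+1$. If $N\le u$, then $N\le\sqrt P$, and the volume bound applied to each row gives $H\le M\sqrt P\log65$.

Suppose that $N>u$, and put $L=\lceil16N/u\rceil$. We have $\log S_{in}=\langle A_n,z_i\rangle+c_n-t_i$, where $t_i$ is the logarithm of the normalizer of row $i$. Treat $A$, $c$, the $z_i$ and the $t_i$ as $v=(M+N)u$ free variables. Consider the $MNL$ quadratic polynomials
\[
\langle A_n,z_i\rangle+c_n-t_i-\log\frac{l}{16N},\qquad i\le M,\quad n\le N,\quad 1\le l\le L .
\]
Since $MNL/v\le NL/u\le17N^2/u^2$, the bound \eqref{eq:warren} shows that the logarithm of the number of their sign patterns is $O(v\log(2N/u))$.

Call an entry \emph{heavy} if $S_{in}\ge L/(16N)$. A sign pattern determines which entries are heavy. It also confines every other entry to an interval of length $1/(16N)$. For a fixed pattern, these other entries therefore contribute at most $1/16$ to the distance between two matrices.

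Heavy entries are at least $1/u$, so each row has at most $u$ of them. By the volume bound, a further division into $65^{Mu}$ classes makes their contribution at most $1/16$. Hence
\[
H\lesssim(M+N)\,u\log(2N/u).
\]
Finally, $Nu\log(2N/u)\le P\log(2P)$, and $\log x\le\sqrt x$ gives $u\log(2N/u)\le\sqrt{2Nu}\le\sqrt{2P}$.
\end{proof}

The second lemma adapts the argument of Goldberg and Jerrum \cite{GJ} to softmax outputs.

\begin{lemma}[Entropy of Piecewise Polynomial Networks]\label{lem:pp}
Let $\sigma$ be piecewise polynomial with finitely many pieces, and let $N\le P$ be positive integers. Consider the matrices with rows $\Soft_N(\hat f(\varphi(x_i)))$, where $\hat f$ is any $\sigma$-network with at most $P$ non-zero parameters. These matrices are covered by $\exp(H)$ sets of diameter at most $1/8$, where $H\le CP(P+\log M)$ and $C$ depends only on $d$ and $\sigma$.
\end{lemma}

\begin{proof}
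The constant $C$ may change from line to line. Delete the hidden neurons that have no non-zero outgoing weight. At most $P$ remain, and we number them layer by layer. The network is then specified by the positions of at most $P$ weights and biases in a graph with at most $d+2P$ vertices, together with their values $\vartheta\in\R^P$. There are at most $(2P)^{CP}$ such graphs. Fix one.

There are at most $C^P$ ways to assign a polynomial piece of $\sigma$ to each hidden neuron. For each assignment and each input $x_i$, evaluate the network with the assigned pieces. All pre-activations and all logits $\ell_n$ become polynomials in $\vartheta$ of degree at most $C^P$. Collect every difference between a pre-activation and a breakpoint of $\sigma$, and also the polynomials
\[
\ell_n-\ell_{n'}-l/64,\qquad n,n'\le N,\qquad 0\le l\le\lceil64\log(64N)\rceil .
\]
In total there are at most $MC^P$ polynomials. By \eqref{eq:warren}, the logarithm of the number of their sign patterns is at most $CP(P+\log M)$.

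A sign pattern determines, neuron by neuron, which pieces are actually used at each $x_i$. It therefore determines an index $n_i$ of a largest logit. For every $n$, it either confines the gap $\ell_{n_i}-\ell_n$ to an interval of length $1/64$ or shows that this gap exceeds $\log(64N)$.

Take two networks with the same graph and the same sign pattern. Let $E$ and $E'$ be their vectors $(\exp(\ell_n-\ell_{n_i}))_n$ at $x_i$. Since $\|E\|_1\ge1$,
\[
\|E-E'\|_1\le\big(\exp(1/64)-1\big)\|E\|_1+1/64\le\|E\|_1/16 .
\]
The two softmax vectors are $E/\|E\|_1$ and $E'/\|E'\|_1$. Their $\ell_1$-distance is at most $2\|E-E'\|_1/\|E\|_1\le1/8$.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii), (iii) and of the Lower Bound in Theorem~\ref{thm:sparse}]
Let $\mathcal T$ be the family of PTs of cost at most $P\in\N_+$, for the notion of cost in the statement being proved. Suppose that $\mathcal T$ approximates each member of $\mathcal H$ to accuracy $\eps$. For every notion of cost considered, $NQ\le P$.

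\medskip\noindent\textbf{Step 1 -- Accounting for the Components.}
Fix $N$ and $Q$. Write $U(\hat T)=SV$, where $S$ is the $M\times N$ matrix of softmax weights at the points $x_i$, and $V$ has rows $V_n=\Gamma\hat\mu_n$. Each $V_n$ has $\ell_1$-norm at most $1$ and at most $Q$ non-zero entries. For two such products,
\[
\|SV-S'V'\|\le\|S-S'\|+\max_n\|V_n-V_n'\|_1 .
\]
For each row of $V$, choose a set of $\min\{Q,K\}$ coordinates containing its support, and apply the volume bound. This divides the matrices $V$ into at most $(65K)^{NQ}\le(65K)^P$ classes, within which the last term is at most $1/16$.

Suppose that, for each $N$, the possible matrices $S$ are covered by $\exp(H)$ sets of diameter at most $1/8$. There are at most $P^2$ pairs $(N,Q)$, so Lemma~\ref{lem:counting} gives
\begin{equation}\label{eq:master}
MK\lesssim H+P\log(2K).
\end{equation}

\medskip\noindent\textbf{Step 2 -- The Output Stage.}
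In the setting of Theorem~\ref{thm:sharp}(ii), we have $N(d_J+1)\le P$, and there are at most $P$ values of $d_J$. Lemma~\ref{lem:softmax} and \eqref{eq:master} give
\[
MK\lesssim P\log(2PK)+M\sqrt P .
\]
Let $c\in(0,1)$ be a small constant, and suppose that $P\le cK^2$. Then the term $M\sqrt P$ can be absorbed into the left-hand side, and $\log(2PK)\le3\log(2K)$. So $P\gtrsim MK/\log(2K)$. In every case, therefore,
\[
P\gtrsim\min\{MK/\log(2K),\ K^2\}.
\]
Since $M\asymp\eps^{-s}$ and $K\asymp\eps^{-q}$, this proves (ii).

\medskip\noindent\textbf{Step 3 -- The Hidden Layers.}
Let $\sigma$ be piecewise polynomial, and assume only that $\Par_0\le P$ on $\mathcal T$. Lemma~\ref{lem:pp} and \eqref{eq:master} give
\[
MK\lesssim P^2+P\log(2MK)\le P^2+P\sqrt{2MK}.
\]
Hence $P\gtrsim\sqrt{MK}\asymp\eps^{-(s+q)/2}$. Since $\Par_0\le\Par$, this proves (iii). Part (ii) for $s\le3q$ and part (iii) for $s>3q$ give $P_{\operatorname{ReLU}}(\eps)\gtrsim\mathsf R(\eps)$. Together with (i), this proves Theorem~\ref{thm:sharp}.

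\medskip\noindent\textbf{Step 4 -- The Atoms.}
If $\hat T$ approximates $f_\theta$ to accuracy $\eps$, then by \eqref{eq:Gamma} the vector $\Gamma\hat T(x_1)$ is within $\ell_1$-distance $1/8$ of a vector with entries $\pm1/K$. It has at most $NQ$ non-zero entries, so $NQ\ge7K/8$. Together with Step~3, this gives $P^0(\eps)\gtrsim\eps^{-q}+\eps^{-(s+q)/2}$.
\end{proof}

\end{document}
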